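# Minimax estimation of functional principal components of reflected scalar diffusions: no discretization error without noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $n$ curves are recorded on a common regular grid of $p$ points, the minimax squared error for functional principal components over a Hölder class is $n^{-1}+p^{-2\alpha}$, with or without measurement noise. We study how far this rate improves when the curves are time-homogeneous scalar diffusions on a compact interval. Our class consists of monotone Lipschitz transforms of uniformly elliptic reflected diffusions, with measurable coefficients and a regular initial density. Without noise, the minimax rate for a fixed eigenvalue, or for an eigenfunction with a spectral gap, is $n^{-1}$ for every $p\ge2$. With Gaussian noise of fixed positive variance, a discretization error is unavoidable: up to powers of $\log n$, the rate is $n^{-1}+p^{-4}$. For stationary diffusions no gap assumption is needed, and the eigenfunction rate under noise is $n^{-1}+p^{-5}$, again up to logarithms. The lower bounds come from diffusions with fine oscillations that the noise conceals. The noiseless upper bound comes from a stability inequality: the covariance operator is a Lipschitz function of the joint distribution function of the two endpoints of the curve.

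## 1 Introduction

Functional principal component analysis (fPCA) summarizes a sample of curves by the leading eigenelements of their covariance operator. In many experiments all curves are measured at the same times, and the data are

$$Y_i(t_h)=Z_i(t_h)+\varepsilon_{i,h},\qquad i=1,\dots,n,\quad h=0,\dots,p-1,$$

on a regular grid of $[0,1]$. Belhakem, Picard, Rivoirard and Roche (2025) studied this model over the class $\mathcal R_\alpha(L)$ of processes with $E\{Z(t)-Z(s)\}^2\le L|t-s|^{2\alpha}$, $\alpha\le1$. Under moment and spectral gap conditions they obtained the rate $n^{-1}+p^{-2\alpha}$ for eigenfunctions, which parallels the rate of Cai and Yuan (2011) for the mean. Bourarach et al. (2026) extended it to kernels of any Hölder smoothness. Holzmann and Wilk (2026) found the rates for eigenvalues and in supremum norm, assuming smoothness only on each side of the diagonal.

These works agree on two points. Consistency requires $p\to\infty$, and the discretization error has nothing to do with the noise. Both points follow from their lower bounds, which compare processes that have the same law on the grid.

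The standard members of $\mathcal R_{1/2}(L)$, such as Brownian motion and the Ornstein–Uhlenbeck process, are time-homogeneous diffusions. A diffusion cannot be modified freely between grid points, since the same dynamics act at all times. We therefore ask what remains of the discretization error on a nonparametric class of diffusions.

We answer this for diffusions on a compact interval that are uniformly elliptic up to a monotone Lipschitz change of variable and have a regular initial density (Definition 1). The coefficients need not be continuous. For a fixed index $d$, the minimax squared errors are as follows.

| Target | No noise, any $p\ge2$ | Fixed noise level $\sigma>0$, up to powers of $\log n$ |
|---|---|---|
| Eigenvalue (stationary or not) | $n^{-1}$ | $n^{-1}+p^{-4}$ |
| Eigenfunction, with a spectral gap | $n^{-1}$ | $n^{-1}+p^{-4}$ |
| Eigenfunction, stationary case | $n^{-1}$ | $n^{-1}+p^{-5}$ |

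On this class, two exact measurements per curve give the same rate as complete curves, and the whole discretization error is due to the noise. In the stationary case, eigenfunctions are easier to estimate than eigenvalues. This reverses the order found for sparse random designs by Hall, Müller and Wang (2006).

The noiseless result is related to inference for diffusions from low frequency data. Hansen, Scheinkman and Touzi (1998) showed that the invariant law and one eigenpair of the transition operator identify a scalar diffusion, and we use their identity. Gobet, Hoffmann and Reiß (2004) proved that recovering the coefficients is an ill-posed problem, with nonparametric rates that depend on their smoothness. Nickl (2024) and Alberti et al. (2024) gave stability estimates for smooth coefficients in terms of operator norms of the transition operator. Identifiability from two time points is thus known. We show that the ill-posedness disappears for the covariance operator, with no smoothness of the coefficients. To our knowledge, this fact and the rates under noise are new.

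**Notations.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathbb L^2[0,1]$, $\|\cdot\|_{\rm op}$ for the operator norm, and $H^1$ for the Sobolev space on $[0,1]$. Eigenfunctions are compared through $\|f-h\|_\pm=\min(\|f-h\|,\|f+h\|)$. The norm $\|f\|_V$ is the sum of $\sup|f|$ and the total variation of $f$; it is submultiplicative. The positive constants $c$ and $C$ may change from line to line and never depend on $n$, $p$ or $\sigma$.

## 2 Functional PCA on a common grid

### 2.1 Setting

Let $n,p\ge2$, $\Delta=1/(p-1)$ and $t_h=h\Delta$. We observe

$$Y_i(t_h)=Z_i(t_h)+\varepsilon_{i,h},\qquad 1\le i\le n,\quad 0\le h\le p-1. \tag{1}$$

The $Z_i$ are independent copies of a process $Z$. The errors are independent $\mathcal N(0,\sigma^2)$ variables, independent of the $Z_i$, and $\sigma=0$ is allowed.

Let $\Gamma$ be the integral operator with kernel $K(s,t)=\operatorname{Cov}\{Z(s),Z(t)\}$. Its eigenvalues are $\mu_1\ge\mu_2\ge\dots$, with unit eigenfunctions $\eta_1,\eta_2,\dots$. The gap at index $d$ is $\min(\mu_{d-1}-\mu_d,\mu_d-\mu_{d+1})$, where $\mu_0=\infty$.

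For a compact self-adjoint operator $\Gamma'$, we let $\mu'_d$ be its $d$-th largest positive eigenvalue and $\eta'_d$ a corresponding unit eigenfunction. If there are fewer than $d$ positive eigenvalues, $\mu_d'=0$ and $\eta_d'$ is any unit vector. Weyl's inequality states that $|\mu'_d-\mu_d|\le\|\Gamma'-\Gamma\|_{\rm op}$.

### 2.2 Estimator of the covariance operator

For $\ell\ge1$, let $\widehat k_{h,\ell}$ be the unbiased sample covariance of the pairs $(Y_i(t_h),Y_i(t_{h+\ell}))$. We interpolate these values in the coordinates "starting time" and "lag".

Suppose $p\ge6$. For $s,u\ge0$ with $s+u\le1$, put

$$\ell=\min\{\max(\lfloor u/\Delta\rfloor,1),\,p-5\},\qquad h=\min\{\lfloor s/\Delta\rfloor,\,p-5-\ell\}. \tag{2}$$

Take the polynomial of degree at most two in each variable that equals $\widehat k_{h+r,\ell+r'}$ at $(t_{h+r},t_{\ell+r'})$ for $r,r'\in\{0,1,2\}$. Its value at $(s,u)$ defines $\widehat K(s,s+u)=\widehat K(s+u,s)$. Let $\widehat\Gamma$ be the operator with kernel $\widehat K$, and let $(\widehat\mu_d,\widehat\eta_d)$ be its eigenelements. For $p\le5$ we set $\widehat\Gamma=0$.

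Local polynomial fitting on one side of the diagonal is also the principle of the estimator of Berger and Holzmann used by Holzmann and Wilk (2026). The version above has no tuning parameter. A second estimator, for noiseless data, is defined in Section 3.4.

## 3 Minimax rates for the eigenelements

### 3.1 A class of diffusions

Fix $M\ge5$. For a measurable function $a:[0,1]\to[1/M,M]$, consider the nonnegative self-adjoint operator

$$Af=-(af')',$$

defined for $f\in H^1$ such that $af'$ belongs to $H^1$ and vanishes at $0$ and $1$. Then $e^{-tA}$ is the transition semigroup of a reflected diffusion $U$ on $[0,1]$, whose invariant law is uniform.

**Definition 1.** The class $\mathcal D(M)$ consists of the laws of the processes $Z=g(U)$, where

- $U$ has semigroup $e^{-tA}$ for some $a$ as above;
- $g$ is an increasing $M$-Lipschitz bijection from $[0,1]$ onto $[-1,1]$;
- $U(0)$ has a density $\rho$ in the domain of $A$, with $\rho\ge1/M$ and $\|A\rho\|\le M$.

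The stationary subclass $\mathcal S(M)$ is defined by $\rho=1$. For $\zeta>0$, the subclass $\mathcal D_d(M,\zeta)$ consists of the laws whose gap at index $d$ is at least $\zeta$.

The three functions $a$, $g$ and $\rho$ are unknown. For example, consider the stationary solution of $dZ=b(Z)\,dt+s(Z)\,dB$, reflected at $\pm1$, with $b$, $s$ and $1/s$ bounded and measurable. Its invariant density $w$ is bounded above and below. For $M$ large enough it belongs to $\mathcal S(M)$, with $g$ the quantile function of $w$ and $a=(s^2w^2/2)\circ g$. This is the model of Gobet, Hoffmann and Reiß (2004) without its smoothness conditions.

**Proposition 1.** *We have $\mathcal D(M)\subset\mathcal R_{1/2}(L)$ with $L=2M^3(1+M^2)$. For each $d$ there is $\zeta>0$, depending only on $M$ and $d$, such that $\mathcal S(M)\subset\mathcal D_d(M,\zeta)$.*

### 3.2 Lower bound

Set

$$\tau=\frac1{(p+\sigma^{-2}+\log n)\log n},$$

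with $\tau=0$ when $\sigma=0$.

**Theorem 1.** *Let $M\ge5$ and $d\ge1$. There are $c,\zeta_d>0$, depending only on $d$, such that for all $n,p\ge2$, $\sigma\ge0$ and $0<\zeta\le\zeta_d$,*

$$\inf_{\widehat\mu}\sup_{\mathcal S(M)}E(\widehat\mu-\mu_d)^2\ge c\,(n^{-1}+\tau^4),$$

$$\inf_{\widehat\eta}\sup_{\mathcal D_d(M,\zeta)}E\|\widehat\eta-\eta_d\|_\pm^2\ge c\,(n^{-1}+\tau^4),$$

$$\inf_{\widehat\eta}\sup_{\mathcal S(M)}E\|\widehat\eta-\eta_d\|_\pm^2\ge c\,(n^{-1}+\tau^5).$$

*The infima are over all estimators in model (1), which may depend on $\sigma$.*

The terms in $\tau$ come from an explicit pair of centered diffusions. For a Brownian motion $W$ on the circle $\mathbb R/2\mathbb Z$ and a large integer $m$, take

$$Z^{(j)}=-\cos\Big\{\pi W+\frac1{8m}\sin(2\pi jmW)\Big\},\qquad j=1,2. \tag{3}$$

The fast phase $2\pi jmW$ mixes in a time of order $m^{-2}$. When this time is below the mesh, the oscillation acts on the grid like an additional measurement error, whose law is the same for both values of $j$. An exact measurement still reveals how the phase is tied to the position. Gaussian noise erases that link.

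### 3.3 Upper bounds for any noise level

**Theorem 2.** *For all $n,p\ge2$ and $\sigma\ge0$, the estimator of Section 2.2 satisfies*

$$\sup_{\mathcal D(M)}E\|\widehat\Gamma-\Gamma\|_{\rm op}^2\le C\Big(\frac{1+\sigma^4}n+p^{-4}\Big),\qquad 
\sup_{\mathcal S(M)}E\|\widehat\eta_d-\eta_d\|_\pm^2\le C'\Big(\frac{1+\sigma^4}n+p^{-5}\Big).$$

*Here $C$ depends only on $M$, and $C'$ only on $M$ and $d$.*

The interpolation bias can be of order $1/p$, but only in a band of width of order $1/p$ around the diagonal. Its operator norm is therefore $O(p^{-2})$. Under stationarity it acts like a multiple of the identity, which moves eigenvalues and leaves eigenfunctions unchanged. What remains is a boundary layer with $\mathbb L^2$-norm $O(p^{-5/2})$.

### 3.4 Upper bound without noise

Let $F$ be the joint distribution function of $(Z(0),Z(1))$.

**Theorem 3.** *There is a constant $C$, depending only on $M$, such that any two laws in $\mathcal D(M)$ satisfy*

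$$\|\Gamma_1-\Gamma_2\|_{\rm op}\le C\,\|F_1-F_2\|_\infty .$$

This allows us to use the minimum distance method of Wolfowitz (1957). Fix a sequence of laws in $\mathcal D(M)$ whose functions $F$ are uniformly dense among those of the class. Such a sequence exists because these functions are continuous on $[-1,1]^2$. Let $\mathbb F_n$ be the empirical distribution function of the pairs $(Y_i(0),Y_i(1))$. Select the first law of the sequence for which $\|F-\mathbb F_n\|_\infty$ is within $n^{-1/2}$ of its infimum, and call its covariance operator $\widetilde\Gamma$.

**Corollary 1.** *If $\sigma=0$, then $\sup_{\mathcal D(M)}E\|\widetilde\Gamma-\Gamma\|_{\rm op}^2\le C/n$ for all $n,p\ge2$, where $C$ depends only on $M$.*

Bounds in operator norm pass to eigenvalues by Weyl's inequality, and to eigenfunctions by Lemma 2 below. Together with Proposition 1 and Theorem 1, they give the table of the introduction.

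**Corollary 2.** *Fix $M\ge5$, $d\ge1$ and $0<\zeta\le\zeta_d$. Let $\mathfrak R$ be one of the three minimax risks of Theorem 1, with $r=4$ for the first two and $r=5$ for the third. There are constants $c,C$, depending only on $M,d,\zeta$, such that for all $n,p\ge2$,*

$$c\,n^{-1}\le\mathfrak R\le C\,n^{-1}\quad\text{if }\sigma=0,$$

$$c\,(n^{-1}+\tau^r)\le\mathfrak R\le C\{(1+\sigma^4)n^{-1}+p^{-r}\}\quad\text{if }\sigma>0 .$$

For fixed $\sigma>0$, the quantity $\tau$ is at least of order $(p\log^2n)^{-1}$, and it is of order $(p\log n)^{-1}$ when $p\ge\log n$. The exponents $4$ and $5$ are therefore exact.

We now compare these rates with those implied by smoothness alone. The rate of Belhakem et al. (2025) on $\mathcal R_{1/2}(L)$ is $n^{-1}+p^{-1}$, which is parametric when $p\gtrsim n$. The kernels in $\mathcal D(M)$ are uniformly Lipschitz, so the rates of Bourarach et al. (2026) and Holzmann and Wilk (2026) give a discretization term $p^{-2}$. No larger Hölder exponent holds uniformly, even on one side of the diagonal: by (8) below, the derivative in the lag of the covariance of (3) changes by a constant amount over an interval of length $m^{-2}$. Histograms cannot beat $p^{-2}$ either, since this is their approximation error for a smooth nonconstant eigenfunction.

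For eigenfunctions on $\mathcal S(M)$, the grid size needed for the parametric rate is in fact $n^{1/5}$ under noise, up to logarithms, and $2$ without noise.

**Remark 1.** Small noise already matters. For bounded $p$, Theorem 1 excludes the rate $n^{-1}$ in all three problems once $\sigma^2n^{1/5}/\log n\to\infty$. Conversely, suppose that $Z(0)$ and $Z(1)$ have densities bounded by $B$. The noise then moves $F$ by at most $2B\sigma$, and the proof of Corollary 1 gives the risk bound $C(n^{-1}+B^2\sigma^2)$.

## 4 Conclusion and perspectives

On the class $\mathcal D(M)$, a fixed grid limits fPCA only when it is combined with measurement noise. Without noise the minimax rate is parametric for every $p\ge2$. With noise the discretization exponent is $4$, or $5$ for eigenfunctions of stationary diffusions.

Several questions remain. We have not closed the logarithmic gap in Corollary 2, nor found the exact rate when $\sigma$ tends to zero. The estimator $\widetilde\Gamma$ uses $M$, and we give no efficient algorithm for it. Our proofs also use a compact state space. The class contains a process with the Ornstein–Uhlenbeck covariance, but not the Gaussian process itself, and an extension to the real line would call for a weighted version of Theorem 3.

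## References

- Alberti, G. S., Barnes, D., Jambhale, A. and Nickl, R. (2024). On low frequency inference for diffusions without the hot spots conjecture. arXiv:2410.19393.
- Belhakem, R., Picard, F., Rivoirard, V. and Roche, A. (2025). Minimax estimation of functional principal components from noisy discretized functional data. *Scand. J. Statist.* arXiv:2110.12739.
- Bensoussan, A., Lions, J.-L. and Papanicolaou, G. (1978). *Asymptotic Analysis for Periodic Structures*. North-Holland.
- Bourarach, N., Picard, F., Rivoirard, V. and Roche, A. (2026). Minimax estimation of functional principal components from noisy discretized functional data: the case of smooth processes. arXiv:2605.06417.
- Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* 39, 2330–2355.
- Gobet, E., Hoffmann, M. and Reiß, M. (2004). Nonparametric estimation of scalar diffusions based on low frequency data. *Ann. Statist.* 32, 2223–2253.
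- Hall, P., Müller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. *Ann. Statist.* 34, 1493–1517.
- Hansen, L. P., Scheinkman, J. A. and Touzi, N. (1998). Spectral methods for identifying scalar diffusions. *J. Econometrics* 86, 1–32.
- Holzmann, H. and Wilk, K. (2026). Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components. arXiv:2607.01931.
- Kiefer, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific J. Math.* 11, 649–660.
- Nickl, R. (2024). Consistent inference for diffusions from low frequency measurements. *Ann. Statist.* 52.
- Trench, W. F. (1994). Some spectral properties of Hermitian Toeplitz matrices. *SIAM J. Matrix Anal. Appl.* 15, 938–942.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
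- Wolfowitz, J. (1957). The minimum distance method. *Ann. Math. Statist.* 28, 75–88.

## Appendix A. Preliminary results

### A.1 Three lemmas

We use the following facts throughout. First, $\|A^{1/2}f\|^2=\int af'^2$ lies between $\|f'\|^2/M$ and $M\|f'\|^2$. By the spectral theorem,

$$\|(\psi(A)f)'\|\le M\|f'\|\ \text{ if }|\psi|\le1,\qquad \|e^{-A}f\|_V\le C\|f\|. \tag{4}$$

Second, $a\rho'(x)=-\int_0^xA\rho$, so $|\rho'|\le M^2$ and $\rho\le1+M^2$. The density $\rho_s=e^{-sA}\rho$ of $U(s)$ is thus uniformly bounded in $H^1$, which is a Banach algebra.

We let the diffusion run beyond time $1$, and write $\bar z(s)=\langle\rho_s,g\rangle$ for the mean of $Z(s)$. For $s,u\in[0,1]$,

$$k(s,u):=K(s,s+u)=\langle\rho_sg,e^{-uA}g\rangle-\bar z(s)\bar z(s+u). \tag{5}$$

**Lemma 1.** *Uniformly on $\mathcal D(M)$, for $s,u\in(0,1]$,*

$$|\partial_sk|+|\partial_uk|\le C,\quad|\partial_s^2k|\le Cs^{-1/2},\quad|\partial_s^3k|\le Cs^{-3/2},\quad|\partial_u^3k|\le Cu^{-2}.$$

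*On $\mathcal D_d(M,\zeta)$ we have $\|\eta_d\|_\infty+\|\eta_d'\|_\infty\le C/\zeta$, where $\eta_d'$ is the derivative of $\eta_d$.*

*Proof.* For $f\in H^1$ and $r\ge1$,

$$|\partial_s^r\langle\rho_s,f\rangle|\le\|A^{r-1/2}e^{-sA}\rho\|\,\|A^{1/2}f\|.$$

Since $\|A\rho\|\le M$, the first factor is at most $C$, $Cs^{-1/2}$ and $Cs^{-3/2}$ for $r=1,2,3$. We apply this with $f=g$ and $f=ge^{-uA}g$. Similarly,

$$|\partial_u^r\langle\rho_sg,e^{-uA}g\rangle|\le\|A^{1/2}(\rho_sg)\|\,\|A^{r-1}e^{-uA}A^{1/2}g\|\le Cu^{1-r}.$$

Leibniz's rule in (5) gives the stated bounds. In particular $K$ is bounded and Lipschitz. The last claim follows from $\eta_d=\Gamma\eta_d/\mu_d$ and $\mu_d\ge\zeta$. ∎

The next lemma is a residual form of the Davis–Kahan inequality.

**Lemma 2.** *Suppose the gap of $\Gamma$ at index $d$ is at least $\zeta$. Let $\bar\Gamma$ be compact and self-adjoint, with $d$-th eigenfunction $\bar\eta_d$. If $\|\bar\Gamma-\Gamma\|_{\rm op}\le\zeta/4$ and $|\gamma|\le\zeta/4$, then*

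$$\|\bar\eta_d-\eta_d\|_\pm\le3\zeta^{-1}\|(\bar\Gamma-\Gamma-\gamma)\eta_d\|.$$

*In all cases, $\|\bar\eta_d-\eta_d\|_\pm\le6\zeta^{-1}\|\bar\Gamma-\Gamma\|_{\rm op}$.*

*Proof.* By Weyl's inequality, the spectrum of $\bar\Gamma$ on $\bar\eta_d^\perp$ is at distance at least $\zeta/2$ from $\mu_d+\gamma$. The projection of $\eta_d$ on this space therefore has norm at most $2\zeta^{-1}\|(\bar\Gamma-\mu_d-\gamma)\eta_d\|$. The distance $\|\bar\eta_d-\eta_d\|_\pm$ is at most $\sqrt2$ times that norm. For the second claim take $\gamma=0$, or use $\|\bar\eta_d-\eta_d\|_\pm\le\sqrt2$ when $\|\bar\Gamma-\Gamma\|_{\rm op}>\zeta/4$. ∎

**Lemma 3.** *For a bounded function $e$ on $[0,1]$, let $T_e$ be the operator with kernel $e(|s-t|)$, and put*

$$\gamma_e=2\int_0^1e,\qquad b_e(t)=\int_t^1e+\int_{1-t}^1e .$$

*Then $\|T_e\|_{\rm op}\le2\int|e|$. For every Lipschitz function $\eta$,*

$$\|T_e\eta-(\gamma_e-b_e)\eta\|_\infty\le2\|\eta'\|_\infty\int_0^1u|e(u)|\,du.$$

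*Proof.* The first bound is Schur's test. For the second, note that $\int_0^1e(|s-t|)\,ds=\gamma_e-b_e(t)$, and use $|\eta(s)-\eta(t)|\le\|\eta'\|_\infty|s-t|$. ∎

### A.2 Proof of Proposition 1

If $\rho=1$, then

$$E\{Z(s+u)-Z(s)\}^2=2\langle g,(1-e^{-uA})g\rangle\le2u\int ag'^2\le2M^3u.$$

A general initial density multiplies this bound by at most $\|\rho\|_\infty\le1+M^2$.

On $\mathcal S(M)$, formula (5) reads $K(s,t)=\int e^{-\lambda|s-t|}\nu(d\lambda)$, where $\nu$ is the spectral measure of $g-\int g$ for $A$. This measure is carried by $[\pi^2/M,\infty)$ and has first moment at most $M^3$. Its mass lies in $[2/(3M),1]$, because the law of $Z(0)$ dominates $M^{-1}$ times Lebesgue measure on $[-1,1]$.

The measures with these three properties form a weakly compact set, on which $\nu\mapsto\Gamma$ is continuous in operator norm. It therefore suffices to show that, for each of them, $\Gamma$ is injective with simple eigenvalues. We adapt an argument of Trench (1994) for Toeplitz matrices.

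Extend functions by zero outside $[0,1]$, and let $\mathcal F$ be the Fourier transform. Then $\langle\Gamma f,h\rangle=(2\pi)^{-1}\int S\,\mathcal Ff\,\overline{\mathcal Fh}$, where

$$S(\omega)=\int\frac{2\lambda}{\lambda^2+\omega^2}\,\nu(d\lambda)$$

is even, positive and strictly decreasing to $0$ on $[0,\infty)$. So $\Gamma$ is injective, and each eigenvalue is of the form $\mu=S(\omega_0)$ with $\omega_0>0$.

If $\mu$ were multiple, some complex eigenfunction $f\ne0$ would satisfy $\mathcal Ff(\omega_0)=0$. The function $q(t)=\int_0^te^{i\omega_0(t-s)}f(s)\,ds$ would then vanish at $0$ and $1$, with $f=q'-i\omega_0q$. Taking $h=q'+i\omega_0q$ gives

$$0=\langle(\Gamma-\mu)f,h\rangle=\frac1{2\pi}\int\{S(\omega)-S(\omega_0)\}(\omega^2-\omega_0^2)\,|\mathcal Fq(\omega)|^2\,d\omega<0,$$

a contradiction. ∎

## Appendix B. Proof of Theorem 1

All laws in this section belong to $\mathcal D(5)$, and constants depend only on $d$. We call two laws *close* if the corresponding laws of the whole sample (1) are at total variation distance at most $1/2$. If a parameter takes values at distance $r$ under two close laws, every estimator has squared risk at least $r^2/16$ under one of them (Tsybakov, 2009, Section 2.2 and Theorem 2.2).

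**Proposition 2.** *For all $n,p\ge2$ and $\sigma\ge0$, there are two close laws in $\mathcal S(5)$ whose $d$-th eigenvalues, and whose $d$-th eigenfunctions, are at distance at least $cn^{-1/2}$.*

**Proposition 3.** *Let $2\le p\le n$ and $\sigma>0$.*

*(a) There are two close laws in $\mathcal S(5)$ whose $d$-th eigenvalues are at distance at least $c\tau^2$ and whose $d$-th eigenfunctions are at distance at least $c\tau^{5/2}$.*

*(b) For some $\zeta_d>0$, there are two close laws in $\mathcal D_d(5,\zeta_d)$ whose $d$-th eigenfunctions are at distance at least $c\tau^2$.*

By Proposition 1 we may decrease $\zeta_d$ so that $\mathcal S(5)\subset\mathcal D_d(5,\zeta_d)$. We always have $\tau<1$, and $\tau^4\le C/n$ if $p>n$. The two propositions therefore imply Theorem 1.

Both proofs perturb the kernel $e^{-\lambda|s-t|}$. Its eigenvalue equation is equivalent to $\mu(\lambda^2\eta-\eta'')=2\lambda\eta$, with $\eta'(0)=\lambda\eta(0)$ and $\eta'(1)=-\lambda\eta(1)$. Its $d$-th eigenpair is thus

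$$\mu=\frac{2\lambda}{\lambda^2+\omega^2},\qquad\eta(t)\propto\sin\{\omega(t-\tfrac12)+\tfrac{d\pi}2\},\qquad\text{where }\ \omega+2\arctan\frac\omega\lambda=d\pi . \tag{6}$$

These eigenvalues are simple, and $\eta(0)\propto\sin\arctan(\omega/\lambda)\ne0$.

We write $\mathbb T=\mathbb R/2\mathbb Z$ and $w_\theta(x)=1+\theta\cos2\pi x$, with $0\le\theta\le1/8$. Let $W$ be a Brownian motion on $\mathbb T$ with generator $d^2/dx^2$. For $x\in\mathbb T$, let $|x|\in[0,1]$ be its distance to $0$.

### B.1 Proof of Proposition 2

Let $X$ be the stationary solution on $\mathbb T$ of $dX=(\log w_\theta)'(X)\,dt+dW$. Its density is $w_\theta/2$. Put $Z=-\cos\pi X$ and $\Pi(x)=\int_0^xw_\theta$. The law of $Z$ belongs to $\mathcal S(5)$, with

$$U=\Pi(|X|),\qquad a=w_\theta^2\circ\Pi^{-1},\qquad g=-\cos(\pi\Pi^{-1}).$$

By Girsanov's theorem, the Kullback–Leibler divergence between the laws of the path of $X$ at $\theta$ and at $0$ is

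$$\int_0^1w_\theta\log w_\theta+\frac14\int_0^1\frac{w_\theta'^2}{w_\theta}\le C\theta^2 .$$

By Pinsker's inequality the two laws are close when $\theta=c_0n^{-1/2}$ and $c_0$ is small, whatever $p$ and $\sigma$.

The function $f(x)=-\cos\pi x$ is centered under $w_\theta$. Let $\nu$ be its spectral measure for minus the generator of $X$. The mass and the barycenter of $\nu$ are

$$v_\theta=\int_0^1f^2w_\theta=\frac{2+\theta}4,\qquad\lambda_\theta=\frac1{v_\theta}\int_0^1f'^2w_\theta=\pi^2\,\frac{2-\theta}{2+\theta}.$$

Moreover $\int(\lambda-\pi^2)^2d\nu=\int_0^1(f'w_\theta')^2/w_\theta=O(\theta^2)$. A Taylor expansion in $\lambda$ gives, uniformly in $s$ and $t$,

$$K(s,t)=v_\theta e^{-\lambda_\theta|s-t|}+O(\theta^2).$$

By Weyl's inequality and Lemma 2, it remains to check that both eigenelements of the kernel $v_\theta e^{-\lambda_\theta|s-t|}$ have a nonzero derivative at $\theta=0$.

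From (6), $d\omega/d\lambda=2\omega/(\lambda^2+\omega^2+2\lambda)\ne0$. The derivative in $\omega$ of the sine in (6) is not proportional to that sine. Hence the normalized eigenfunction has a nonzero derivative.

The logarithmic derivative of the eigenvalue at $\theta=0$ is

$$-\frac12+\frac{2\lambda^2+4\lambda}{\lambda^2+\omega^2+2\lambda},\qquad\lambda=\pi^2 .$$

It vanishes only if $\omega^2=3\lambda^2+6\lambda$. In that case $\omega/\pi=\sqrt{3\pi^2+6}\in(5.9,6)$ and $\omega>\lambda$, so (6) would give $6.4<d<7$. This is impossible. ∎

### B.2 Proof of Proposition 3

The use of a rapidly oscillating coefficient is borrowed from periodic homogenization (Bensoussan, Lions and Papanicolaou, 1978). Let $m\ge3$ be an integer and $\beta=1/(8m)$. Define

$$g_j(x)=-\cos\{\pi x+\beta\sin(2\pi jmx)\},\qquad j=1,2.$$

These functions are even and $2$-periodic. The argument of the cosine has derivative in $[\pi/2,3\pi/2]$, so $g_j$ is an increasing $5$-Lipschitz bijection from $[0,1]$ onto $[-1,1]$.

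Start $W$ from the density $w_\theta/2$, and put $Z^{(j)}=g_j(W)$. This law belongs to $\mathcal D(5)$, with $U=|W|$, $a=1$ and $\rho=w_\theta$. It belongs to $\mathcal S(5)$ when $\theta=0$.

**Lemma 4.** *If $p\le n$ and $m\ge4\tau^{-1/2}$, the laws of $Z^{(1)}$ and $Z^{(2)}$ are close.*

*Proof.* We replace $g_1$ by $g_2$ in the $np$ observations, one at a time. Consider the replacement at time $t_h$ on one curve. Let $\xi$ collect the values of $W$ at the one or two neighbouring grid points. Given $\xi$, all other observations are independent of $Y(t_h)$, by the Markov property, and their law is unaffected by the replacement. It therefore suffices to compare the two laws of $(\xi,Y(t_h))$.

Let $\varphi_{s}$ be the $\mathcal N(0,s)$ density. Its entire extension satisfies $|\varphi_s(x+iv)|=e^{v^2/(2s)}\varphi_s(x)$. The transition density of $W$ over one step is $q(x)=\sum_{l\in\mathbb Z}\varphi_{2\Delta}(x+2l)$.

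Let $r(x,\xi)$ be the joint density of $(W(t_h),\xi)$. It depends on $x$ through at most two factors $q$, and through $w_\theta(x)$ if $h=0$. It is thus entire and $2$-periodic in $x$, and

$$|r(x+iv,\xi)|\le2e^{v^2/(2\Delta)}\,r(x,\xi),\qquad|v|\le1/\pi.$$

The factor $2$ bounds $|w_\theta(x+iv)|/w_\theta(x)$. Now put

$$\Phi(x,\psi;\xi,y)=r(x,\xi)\,\varphi_{\sigma^2}\{y+\cos(\pi x+\beta\sin\psi)\}.$$

At the point $x+iv$, the cosine has imaginary part of modulus at most $\sinh\pi|v|$, and $\sinh^2(\pi v)\le14v^2$ for $|v|\le1/\pi$. Integrating in $y$ first, we obtain for every real $\psi$

$$\int|\Phi(x+iv,\psi;\xi,y)|\,dy\,d\xi\,dx\le2\exp\{7v^2(p+\sigma^{-2})\}. \tag{7}$$

Let $\Phi_\ell$ be the Fourier coefficients of $\Phi$ in $\psi$. With $g_j$ at time $t_h$, the density of $(\xi,Y(t_h))$ is

$$\int_{\mathbb T}\Phi(x,2\pi jmx;\xi,y)\,dx=\sum_{\ell\in\mathbb Z}\int_{\mathbb T}\Phi_\ell(x;\xi,y)\,e^{2\pi i\ell jmx}\,dx .$$

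The term $\ell=0$ does not depend on $j$. For $\ell\ne0$, shift the contour by $iv\operatorname{sign}\ell$, with $v=\pi^{-1}\sqrt\tau\log n\le1/\pi$. Then $7v^2(p+\sigma^{-2})\le\log n$ and $2\pi mv\ge8\log n$. By (7), the term of index $\ell$ has $\mathbb L^1(d\xi\,dy)$-norm at most $2n^{1-8|\ell|}$.

One replacement therefore costs at most $4\sum_{\ell\ge1}n^{1-8\ell}\le5n^{-7}$ in total variation. The total cost is at most $5n^{-5}\le1/2$. ∎

We take $m=\max(m_0,\lceil4\tau^{-1/2}\rceil)$, where $m_0$ is a large constant. Then $m^{-2}\ge c\tau$.

**The covariance kernels.** Write $e^{i\beta\sin\psi}=\sum_\ell J_\ell e^{i\ell\psi}$. The Bessel coefficients $J_\ell$ are real, with $J_{-\ell}=(-1)^\ell J_\ell$ and $\sum J_\ell^2=1$. Taylor's formula and Parseval's identity give

$$J_1\ge\beta/4,\qquad\sum_{\ell\ne0}J_\ell^2\le\beta^2,\qquad\sum_{|\ell|\ge2}J_\ell^2\le\beta^4 .$$

We have $g_j(x)=-\sum_\ell J_\ell\cos(\pi N_\ell x)$, where $N_\ell=1+2\ell jm$, and $\rho_s(x)=1+\theta e^{-4\pi^2s}\cos2\pi x$. The $N_\ell$ are odd, so $Z^{(j)}$ is centered. As $m\ge3$, the $|N_\ell|$ are distinct, $|N_\ell-N_{\ell'}|$ never equals $2$, and $|N_\ell+N_{\ell'}|=2$ exactly when $\ell'=-\ell$. Formula (5) becomes

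$$K_j(s,s+u)=\frac12\sum_{\ell\in\mathbb Z}J_\ell^2\Big\{1+(-1)^\ell\frac\theta2e^{-4\pi^2s}\Big\}e^{-\pi^2(1+2\ell jm)^2u}. \tag{8}$$

Thus $K_j(s,t)=\frac12e^{-\pi^2|s-t|}+O(\theta+m^{-2})$. For $\theta$ small and $m_0$ large, both gaps at index $d$ exceed some $\zeta_d>0$.

Let $(\mu^{(j)},\eta^{(j)})$ be the $d$-th eigenpairs, and write $\eta=\eta^{(1)}$. By Lemma 1, both eigenfunctions are bounded and Lipschitz, uniformly in $m$. For either sign,

$$(\Gamma_1-\Gamma_2)\eta-(\mu^{(1)}-\mu^{(2)})\eta=(\mu^{(2)}-\Gamma_2)(\eta\pm\eta^{(2)}).$$

Since $0\le\Gamma_2\le1$, it follows that

$$\|\eta^{(1)}-\eta^{(2)}\|_\pm\ge\inf_{x\in\mathbb R}\|(\Gamma_1-\Gamma_2-x)\eta\|. \tag{9}$$

Define

$$e(u)=\frac12\sum_{\ell\ne0}J_\ell^2\big\{\exp(-\pi^2(1+2\ell m)^2u)-\exp(-\pi^2(1+4\ell m)^2u)\big\}.$$

Every term is nonnegative, and $e(u)\le Cm^{-2}\exp(-m^2u)$. The term $\ell=1$ shows that $e\ge cm^{-2}$ on $[m^{-2},2m^{-2}]$. In the notation of Lemma 3,

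$$\gamma_e\ge cm^{-4},\qquad b_e\ge cm^{-4}\text{ on }[0,m^{-2}],\qquad\|b_e\|\le Cm^{-5},\qquad\int_0^1b_e=2\int_0^1ue(u)\,du\le Cm^{-6}. \tag{10}$$

**Proof of (a).** Take $\theta=0$, so that $\Gamma_1-\Gamma_2=T_e$. As $m\to\infty$, Lemma 2 shows that both eigenfunctions, suitably signed, converge in $\mathbb L^2$ to the eigenfunction in (6) with $\lambda=\pi^2$. They are uniformly Lipschitz, so the convergence is uniform. For $m_0$ large, we thus have $\langle\eta,\eta^{(2)}\rangle\ge1/2$ and $|\eta|\ge c$ on $[0,m^{-2}]$.

By Lemma 3 and (10),

$$(\mu^{(1)}-\mu^{(2)})\langle\eta,\eta^{(2)}\rangle=\langle T_e\eta,\eta^{(2)}\rangle=\gamma_e\langle\eta,\eta^{(2)}\rangle+O(m^{-6}).$$

Hence $\mu^{(1)}-\mu^{(2)}\ge cm^{-4}$. Using also (9),

$$\|\eta^{(1)}-\eta^{(2)}\|_\pm\ge\|b_e\eta\|-\langle b_e\eta,\eta\rangle-Cm^{-6}\ge cm^{-5}-Cm^{-6}.$$

This is of order $m^{-5}$ when $m_0$ is large.

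**Proof of (b).** Fix a small $\theta>0$, depending only on $d$, and put $\chi(s)=1-\frac\theta2e^{-4\pi^2s}$. In (8), the even indices $\ell\ne0$ have total weight at most $\beta^4$. Therefore

$$(K_1-K_2)(s,s+u)=\chi(s)e(u)+O\{m^{-4}\exp(-m^2u)\}.$$

Since $\chi$ is Lipschitz, Lemma 3 and (10) give $\|(\Gamma_1-\Gamma_2)\eta-\gamma_e\chi\eta\|\le Cm^{-5}$.

We have $\chi'\ge c$, $\|\eta\|=1$ and $\|\eta\|_\infty\le C$. So there is $c_1>0$ such that, for every $x$, the set $\{|\chi-x|\le c_1\}$ carries at most half of the mass of $\eta^2$. Hence $\inf_x\|(\chi-x)\eta\|\ge c_1/\sqrt2$. By (9),

$$\|\eta^{(1)}-\eta^{(2)}\|_\pm\ge cm^{-4}-Cm^{-5},$$

which is of order $m^{-4}$ when $m_0$ is large. ∎

## Appendix C. Proof of Theorem 2

The bounds are trivial for $p\le5$, so let $p\ge6$. The indices in (2) satisfy $|u-t_\ell|\le4\Delta$ and $0\le s-t_h\le5\Delta$. The interpolation weights are therefore bounded.

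Each $\widehat k_{h,\ell}$ has mean $k(t_h,t_\ell)$, because $\ell\ge1$, and variance at most $C(1+\sigma^4)/n$. Put $N=\widehat\Gamma-E\widehat\Gamma$. Bounding its operator norm by its Hilbert–Schmidt norm gives

$$E\|N\|_{\rm op}^2\le C(1+\sigma^4)/n. \tag{11}$$

**Bias.** Let $I_s$ and $I_u$ be the quadratic interpolations in each variable. The bias at $(s,u)$ is $(I_s-1)k+I_s(I_u-1)k$. We bound the two terms with Lemma 1.

If $u<\Delta$, the Lipschitz bound gives $|(I_u-1)k|\le C\Delta$. Otherwise $t_\ell\le u\le5t_\ell$, and the interpolation error is at most $C\Delta^3t_\ell^{-2}$.

If $h=0$, then $s\le5\Delta$. On $[0,5\Delta]$ the function $k(\cdot,u)$ is within $C\Delta^{3/2}$ of an affine function, so $|(I_s-1)k|\le C\Delta^{3/2}$. Otherwise $t_h\le s\le6t_h$, and the error is at most $C\Delta^3t_h^{-3/2}$.

In all cases,

$$|(E\widehat K-K)(s,s+u)|\le C\Delta^3\{(u+\Delta)^{-2}+(s+\Delta)^{-3/2}\}.$$

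We apply Schur's test to the first term and the Hilbert–Schmidt bound to the second. This gives $\|E\widehat\Gamma-\Gamma\|_{\rm op}\le C\Delta^2$, which with (11) proves the first claim.

**Stationary case.** Now $k$ does not depend on $s$, and $\ell$ in (2) depends only on $u$. Hence $E\widehat\Gamma-\Gamma=T_e$, where $|e(u)|\le C\Delta^3(u+\Delta)^{-2}$. It follows that

$$|\gamma_e|\le C\Delta^2,\qquad|b_e(t)|\le\frac{C\Delta^3}{t+\Delta}+\frac{C\Delta^3}{1-t+\Delta},\qquad\int_0^1u|e(u)|\,du\le C\Delta^3\log p .$$

In particular $\|b_e\|\le C\Delta^{5/2}$. Take $\zeta$ from Proposition 1. By Lemmas 1 and 3,

$$\|(\widehat\Gamma-\Gamma-\gamma_e)\eta_d\|\le C\Delta^{5/2}+\|N\|_{\rm op}.$$

If the conditions of Lemma 2 hold with $\gamma=\gamma_e$, we obtain $\|\widehat\eta_d-\eta_d\|_\pm\le C(\Delta^{5/2}+\|N\|_{\rm op})$. If they fail, then $\Delta\ge c$ or $\|N\|_{\rm op}\ge c$, and the same inequality is trivial. We conclude with (11). ∎

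## Appendix D. Proofs of Theorem 3 and Corollary 1

In this section constants depend only on $M$.

### D.1 The first eigenfunction of the generator

For a centered function $f$, write $\tilde f(x)=\int_0^xf$. Let $R$ be the inverse of $A$ on centered functions. Since $a(Rf)'=-\tilde f$,

$$\langle f,Rh\rangle=\int_0^1\tilde f\,\tilde h/a . \tag{12}$$

**Lemma 5.** *Let $\lambda\le\lambda'$ be the first two positive eigenvalues of $A$. Then $c\le\lambda\le C$ and $\lambda'-\lambda\ge c$. A unit eigenfunction $u$ for $\lambda$ can be chosen so that $G=\tilde u$ satisfies*

$$aG''=-\lambda G,\qquad|G'|+|G''|\le C,\qquad c\,x(1-x)\le G(x)\le C\,x(1-x).$$

The first identity is the one of Hansen, Scheinkman and Touzi (1998).

*Proof.* By the min-max principle, $\pi^2/M\le\lambda\le\lambda'\le4\pi^2M$. For an eigenfunction $u$, the pair $(u,au')$ solves a linear differential system with $au'(0)=0$. So all eigenvalues are simple.

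The map $f\mapsto\tilde f$ is compact. By (12), weak-\* convergence of $1/a$ therefore implies norm convergence of $R$. The admissible functions $1/a$ form a weak-\* compact set, and hence $\lambda'-\lambda\ge c$.

Integrating $Au=\lambda u$ gives $aG''=-\lambda G$. By (12), the maximizers of $\int a^{-1}G^2/\int G'^2$, among $H^1$ functions vanishing at $0$ and $1$, are the multiples of $G$. Since $|G|$ is also a maximizer, we may take $G\ge0$. Then $G$ is concave.

From $1=\int G'^2=\lambda\int G^2/a$ we get $\max G\ge c$, and concavity gives the lower bound on $G$. The upper bounds follow from $|G|\le1$, the differential equation, and the fact that $G'$ has a zero. ∎

### D.2 Proof of Theorem 3

We index the objects attached to the two laws by $j=1,2$. In particular $\lambda_j$, $u_j$ and $G_j$ are given by Lemma 5 for $A_j$. Put $\delta=\|F_1-F_2\|_\infty$, $X=Z(0)$ and $X'=Z(1)$.

Outside a countable set, a function $\phi$ of bounded variation is a mixture of indicators of half-lines, with total mass at most $\|\phi\|_V$. The marginal laws have no atoms, so

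$$|E_1\phi(X)\psi(X')-E_2\phi(X)\psi(X')|\le\delta\,\|\phi\|_V\|\psi\|_V . \tag{13}$$

**Step 1: the functions $g$ and $\rho$, and the operator $e^{-A}$.** Let $\Pi_j=g_j^{-1}$ and $w=1/(\rho_1\circ\Pi_1)$. We have $\|w\|_V\le C$, and the first law becomes stationary when it is weighted by $w(X)$.

Fix $y\in[-1,1]$. Put $h=\mathbf 1_{[0,\Pi_2(y)]}-\Pi_2(y)$ and $\phi=\sum_{l\ge0}e^{-lA_2}h$. Then $\phi-e^{-A_2}\phi=h$, and $\|\phi\|_V\le C$ by (4) and Lemma 5. Using (13) twice and the Markov property under the second law,

$$\begin{aligned}\Pi_1(y)-\Pi_2(y)&=E_1[w(X)h(\Pi_2X)]=E_2[w(X)h(\Pi_2X)]+O(\delta)\\&=E_2[w(X)\{\phi(\Pi_2X)-\phi(\Pi_2X')\}]+O(\delta)\\&=E_1[w(X)\{\phi(\Pi_2X)-\phi(\Pi_2X')\}]+O(\delta).\end{aligned}$$

The last expectation vanishes by stationarity. Thus $|\Pi_2g_1(x)-x|\le C\delta$ for all $x$, and

$$\|g_1-g_2\|_\infty\le C\delta. \tag{14}$$

Let $H_j$ be the distribution function of $(U(0),U(1))$ under law $j$. It is Lipschitz, because its marginal densities are bounded. Therefore

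$$H_1(x,x')=F_1(g_1x,g_1x')=H_2(\Pi_2g_1x,\Pi_2g_1x')+O(\delta)=H_2(x,x')+O(\delta).$$

As in (13), this gives

$$|\langle\rho_1\phi,e^{-A_1}\psi\rangle-\langle\rho_2\phi,e^{-A_2}\psi\rangle|\le C\delta\|\phi\|_V\|\psi\|_V .$$

Taking $\psi=1$, we obtain

$$|\langle\rho_1-\rho_2,\phi\rangle|\le C\delta\|\phi\|_V. \tag{15}$$

Applied to $\phi\,e^{-A_2}\psi$, inequality (15) lets us replace $\rho_2$ by $\rho_1$ in the preceding bound. We then substitute $\phi/\rho_1$ for $\phi$ and get

$$|\langle\phi,(e^{-A_1}-e^{-A_2})\psi\rangle|\le C\delta\|\phi\|_V\|\psi\|_V. \tag{16}$$

**Step 2: the first eigenpair.** Put $\kappa_j=e^{-\lambda_j}$. By (16), $\kappa_1\ge\langle u_2,e^{-A_1}u_2\rangle\ge\kappa_2-C\delta$. Exchanging the indices gives

$$|\kappa_1-\kappa_2|+|\lambda_1-\lambda_2|\le C\delta. \tag{17}$$

Let $D=G_2-\langle u_1,u_2\rangle G_1$. Fix $x$, and put $h=\mathbf 1_{[0,x]}-x-G_1(x)u_1$. This function is orthogonal to $1$ and $u_1$, and $\langle h,u_2\rangle=D(x)$.

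By (4), $\|e^{-lA_1}h\|_V\le Ce^{-(l-1)\lambda_1'}$ for $l\ge1$. Since $\lambda_1'-\lambda_1\ge c$, the function $\phi=\sum_{l\ge0}\kappa_1^{-l-1}e^{-lA_1}h$ satisfies $\|\phi\|_V\le C$. It solves $(\kappa_1-e^{-A_1})\phi=h$, so

$$D(x)=(\kappa_1-\kappa_2)\langle\phi,u_2\rangle+\langle\phi,(e^{-A_2}-e^{-A_1})u_2\rangle .$$

By (16) and (17),

$$\|D\|_\infty\le C\delta. \tag{18}$$

**Step 3: the inverse of the generator.** We claim that, for centered $f,h\in H^1$,

$$|\langle f,(R_1-R_2)h\rangle|\le C\delta\,\|f'\|\,\|h'\|. \tag{19}$$

Assume $\|f'\|=\|h'\|=1$, and let $Q=\tilde f\tilde h/G_2$. By (12) and Lemma 5,

$$\langle f,(\lambda_1R_1-\lambda_2R_2)h\rangle=\int\tilde f\tilde h\Big(\frac{G_2''}{G_2}-\frac{G_1''}{G_1}\Big)=\int Q\Big(D''+\frac{\lambda_1}{a_1}D\Big). \tag{20}$$

We want to move the two derivatives from $D$ to $Q$. This requires care at the endpoints, where $G_2$ vanishes.

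Write $G=G_2$, $\alpha=\tilde f/G$ and $\beta=\tilde h/G$, so that $Q=G\alpha\beta$. Since $|f|\le1$, we have $|\tilde f(x)|\le\min(x,1-x)$, and so $|\alpha|\le C$. Moreover,

$$G^2\alpha'=fG-\tilde fG'=\int_0^x(f'G-\tilde fG'')=-\int_x^1(f'G-\tilde fG'').$$

By the Cauchy–Schwarz inequality, this is at most $C\min(x,1-x)^{3/2}$ in modulus. Hence $|\alpha'|\le CG^{-1/2}$. The same bounds hold for $\beta$.

It follows that $Q$ vanishes at both endpoints and $Q'$ is bounded. Also,

$$Q''=f'\beta+h'\alpha-G''\alpha\beta+2G\alpha'\beta'$$

has $\mathbb L^1$-norm at most $C$. Since $D(0)=D(1)=0$ and $D'$ is bounded, two integrations by parts give $\int QD''=\int Q''D$. By (18), the quantity (20) is $O(\delta)$. Together with (17), this proves (19). The inequality extends to complex functions by linearity.

**Step 4: the semigroup.** Let $L_t=(e^{-tA_1}-e^{-tA_2})\mathbf 1_{\{t>0\}}$. This operator is self-adjoint, kills constants and decays exponentially in $t$. On centered functions, its Fourier transform in time is

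$$\mathcal FL(\omega)=(i\omega+A_1)^{-1}-(i\omega+A_2)^{-1}=(1+i\omega R_1)^{-1}(R_1-R_2)(1+i\omega R_2)^{-1}.$$

The two outer factors are functions of $A_1$ and $A_2$ of modulus at most one. By (4) and (19), for centered $f,h\in H^1$,

$$|\langle\mathcal FL(\omega)f,h\rangle|\le C\delta\,\|A_2^{1/2}(1+i\omega R_2)^{-1}f\|\,\|h'\|\le C\delta\,\|f'\|\,\|h'\|. \tag{21}$$

For a family $(f_s)_{s\in[0,1]}$ in $H^1$, put $[f]^2=\int_0^1\|f_s'\|^2ds$. Plancherel's theorem and (21) give

$$\Big|\iint_{s<t}\langle f_s,L_{t-s}h_t\rangle\,ds\,dt\Big|\le C\delta\,[f]\,[h]. \tag{22}$$

Next, the marginal densities satisfy $\rho_{1,s}-\rho_{2,s}=e^{-sA_1}(\rho_1-\rho_2)+L_s\rho_2$. By (15) and (4), the inner product of the first term with $h_s$ is at most $C\delta\|h_s'\|$ in modulus. For the second term we use Plancherel's theorem, the first inequality of (21), and the identity

$$\int_{\mathbb R}\|A_2^{1/2}(1+i\omega R_2)^{-1}(\rho_2-1)\|^2\,d\omega=\pi\|A_2\rho_2\|^2\le\pi M^2 .$$

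This identity follows from the spectral theorem and $\int\lambda^3(\lambda^2+\omega^2)^{-1}d\omega=\pi\lambda^2$. We obtain

$$\Big|\int_0^1\langle\rho_{1,s}-\rho_{2,s},h_s\rangle\,ds\Big|\le C\delta\,[h]. \tag{23}$$

**Step 5: the covariance operator.** Let $\xi\in\mathbb L^2[0,1]$ have norm one. Then $\langle\xi,\Gamma\xi\rangle=E\langle\xi,Z\rangle^2-(E\langle\xi,Z\rangle)^2$.

The mean $E\langle\xi,Z\rangle=\int\xi(s)\langle\rho_s,g\rangle\,ds$ has modulus at most one. By (14) and (23), its values under the two laws differ by $O(\delta)$.

The second moment is

$$E\langle\xi,Z\rangle^2=2\iint_{s<t}\xi(s)\xi(t)\,\langle\rho_sg,e^{-(t-s)A}g\rangle\,ds\,dt .$$

We pass from the first law to the second by three replacements, each of which costs $O(\delta)$.

1. Replace $g_1$ by $g_2$, using (14).
2. Replace $e^{-(t-s)A_1}$ by $e^{-(t-s)A_2}$, using (22) with $f_s=\xi(s)\rho_{1,s}g_2$ and $h_t=\xi(t)g_2$.
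3. Replace $\rho_{1,s}$ by $\rho_{2,s}$, using (23) with $h_s=\xi(s)\,g_2\int_s^1\xi(t)e^{-(t-s)A_2}g_2\,dt$.

In each case $[f]$ and $[h]$ are bounded, by (4) and because $H^1$ is an algebra. Hence $|\langle\xi,(\Gamma_1-\Gamma_2)\xi\rangle|\le C\delta$. As $\Gamma_1-\Gamma_2$ is self-adjoint, the theorem follows. ∎

### D.3 Proof of Corollary 1

Let $F$ correspond to the true law and $\widetilde F$ to the selected one. By construction,

$$\|\widetilde F-F\|_\infty\le2\|\mathbb F_n-F\|_\infty+n^{-1/2}.$$

When $\sigma=0$, $\mathbb F_n$ is the empirical distribution function of a sample from $F$. Kiefer's (1961) inequality in dimension two states that $P(\sqrt n\,\|\mathbb F_n-F\|_\infty>x)\le C_0e^{-x^2}$ for all $n$ and all $x>0$, with $C_0$ an absolute constant. Therefore $E\|\widetilde F-F\|_\infty^2\le C/n$, and Theorem 3 gives the result. ∎
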